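\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{cite}
\usepackage[unicode]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\Nats}{\mathbb{N}}
\newcommand{\N}[1]{\lVert #1 \rVert}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\OO}{\Ob^\omega}
\newcommand{\PM}{\mathcal{P}}
\newcommand{\PMO}{\PM(\OO)}
\newcommand{\CO}{C(\OO)}
\newcommand{\MC}{\mathcal{H}}
\newcommand{\DTV}{\operatorname{d}_{\textnormal{TV}}}
\newcommand{\DKR}{\operatorname{d}_{\textnormal{KR}}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Gr}{graph}

\begin{document}

\title{Forecasting using incomplete models:\\ a short proof by elimination}
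\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incomplete model is a convex set of probability measures on sequences of observations. Kosoy proved that, for any countable class of such models, there is a forecaster which almost surely approaches every model containing the true measure, in a prescribed sequence of Kantorovich-Rubinstein metrics. We give a short proof of this theorem in its full generality. When finitely many models have no approximately common forecast, we bet against all of them at once, and we discard the models that lose too much. The argument rests on Hahn-Banach separation, Markov's inequality and the Borel-Cantelli lemma. It uses no fixed point theorem, continuous selection or martingale limit theorem. It also yields a stronger conclusion: the convergence holds in total variation, so one Borel measurable forecaster serves all choices of metrics.
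\end{abstract}

\textbf{keywords:} sequence prediction, merging of opinions, imprecise probability, testing by betting

\section{Introduction}

A forecaster may be unable to describe its environment completely and still hope to learn some of its regularities. For instance, every second bit of a sequence might repeat the preceding bit, while nothing is known about the other bits. Kosoy \cite{Kosoy_2017} represents such a regularity by an \emph{incomplete model}, the convex set of probability measures that exhibit it. Her main theorem provides, for any countable class of incomplete models, a forecaster that converges to all the true ones simultaneously. The observations take values in arbitrary compact Polish spaces, and each forecast is a probability measure on entire sequences. The result is a counterpart of the Blackwell-Dubins theorem \cite{Blackwell_1962}, with total variation replaced by weaker Kantorovich-Rubinstein metrics.

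The proof in \cite{Kosoy_2017} builds a prediction market, following \cite{Garrabrant_2016}. Each model bets against the forecast, while the forecast is chosen to defeat the bets. This circularity is resolved by the Kakutani-Glicksberg-Fan theorem, so the bets must depend continuously on the forecast as well as measurably on the history. Constructing them takes separation in the dual of a Lipschitz space, Goldstine's theorem, a continuous selection theorem, and a measurable selection argument involving analytic sets. The gamblers are then given budgets and aggregated, and their gains are analyzed using martingale convergence, optional stopping and the Azuma-Hoeffding inequality.

We know of no other proof of the full theorem, although more direct arguments exist for short-term prediction. Appel and Kosoy \cite{Appel_2025} obtain market prices by convex minimization when each outcome is revealed before the next forecast. Kusum \cite{Kusum_2026} uses reflective oracles to treat computable interval constraints on the next bit, or on events within a fixed horizon. These works give quantitative error bounds, which we do not, but they do not cover constraints on the entire future.

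Our approach is to compare the models with \emph{each other}. Given finitely many models, either some forecast is close to all of them, or there is a way to bet against each, at odds which that model accepts, so that the product of our accounts is certain to grow. We place such bets one at a time and discard a model once the account held against it is large. The accounts are bounded, so only finitely many bets can be made, and from then on the surviving models approximately agree. By Markov's inequality, a true model is unlikely to be discarded. We run this procedure at every level of precision and follow the most precise level whose survivors currently agree. No bet depends on a forecast, so there is no circularity to resolve. In particular, the bets can be picked from a fixed countable list.

The ingredients have precedents. The alternative between a common belief and a bet is the separation argument of Samet \cite{Samet_1998} and of Billot, Chateauneuf, Gilboa and Tallon \cite{Billot_2000}; Hellman \cite{Hellman_2013} gives a quantitative no-betting result for almost common priors. Rejecting a hypothesis when a gambler multiplies its capital goes back to Ville \cite{Ville_1939}. The closest precedent for the overall method is due to Garrabrant, Soares and Taylor \cite{GST_2016}. They compare pairs of point forecasters at times of disagreement, waiting for each comparison to be resolved before starting the next. The gamblers of \cite{Kosoy_2017} also use separation, and also wait until earlier bets are nearly settled. Our contribution is to combine these ideas into an elimination procedure for convex sets that proves the full theorem, and does so in total variation.

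Section~\ref{sec:results} recalls the setting and states the result. Appendix~\ref{sec:bets} turns disagreement into bets, Appendix~\ref{sec:elimination} analyzes the elimination procedure, and Appendix~\ref{sec:main} assembles the forecaster. Appendix~\ref{sec:theorems} records two textbook theorems. No result of \cite{Kosoy_2017} is used.

\section{Results}
\label{sec:results}

We work in the setting of \cite{Kosoy_2017}. For $n \in \Nats = \{0,1,2,\ldots\}$, the observation at time $n$ lies in a non-empty compact Polish space $\Ob_n$. Put $\Ob^n := \prod_{m<n} \Ob_m$ and $\OO := \prod_{m \in \Nats} \Ob_m$. We write $x_{:n} \in \Ob^n$ for the first $n$ terms of $x \in \OO$, and $y\OO$ for the compact set of sequences extending $y \in \Ob^n$.

Let $\CO$ be the space of continuous real functions with the uniform norm. Its dual $V$ is the space of finite signed Borel measures, and we abbreviate $\sigma(f) := \int f \, d\sigma$. The topology on $V$ is always the weak* topology. The unit ball
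\[
B := \{\sigma \in V \mid \sigma(f) \leq \N{f} \text{ for all } f \in \CO\}
\]
and the set $\PMO \subseteq B$ of probability measures are convex, compact and metrizable. For a closed set $X \subseteq \OO$, we identify $\PM(X)$ with the compact convex set of probability measures supported in $X$. For $\mu \in \PMO$, we denote by $\mu_y$ a regular conditional probability of $\mu$ given $x_{:n} = y$.

The next two definitions are from \cite{Kosoy_2017}.

\begin{definition}
A \emph{forecaster} is a sequence of universally measurable mappings $F_n : \Ob^n \to \PMO$ with $F_n(y) \in \PM(y\OO)$ for all $n$ and $y$. We call it \emph{Borel} when every $F_n$ is Borel measurable.
\end{definition}

\begin{definition}
\label{def:bound}
Let $M \subseteq \PMO$. A mapping $M_n : \Ob^n \to 2^{\PMO}$ is a \emph{regular upper bound} for $M$ at time $n$ if
\begin{enumerate}[i.]
\item $\Gr M_n := \{(y,\nu) \mid \nu \in M_n(y)\}$ is closed in $\Ob^n \times \PMO$;
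\item each $M_n(y)$ is convex (it may be empty);
\item\label{con:conditional} whenever $\mu \in M$, we have $\mu_{x_{:n}} \in M_n(x_{:n})$ for $\mu$-almost every $x$.
\end{enumerate}
\end{definition}

We normalize the total variation distance as
\begin{equation}
\DTV(\mu,\nu) := \sup \{\mu(f) - \nu(f) \mid f \in \CO,\ \N{f} \leq 1\}.
\end{equation}
For a metrization $\rho$ of $\OO$, the Kantorovich-Rubinstein metric $\DKR^\rho$ of \cite{Kosoy_2017} is the same supremum restricted to those $f$ with $\N{f} + \operatorname{Lip}_\rho(f) \leq 1$, where $\operatorname{Lip}_\rho(f)$ is the Lipschitz constant. The distance from a measure to a set of measures is the infimum of the distances to its elements.

\begin{theorem}
\label{thm:main}
Let $\MC$ be a countable family of subsets of $\PMO$, and suppose each $M \in \MC$ is given a regular upper bound $M_n$ at each time $n$. There is a Borel forecaster $F$ such that, for all $M \in \MC$ and $\mu \in M$,
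\begin{equation}
\lim_{n \to \infty} \DTV\bigl(F_n(x_{:n}), M_n(x_{:n})\bigr) = 0 \quad \text{for $\mu$-almost every } x.
\end{equation}
\end{theorem}

Since $\DKR^\rho \leq \DTV$ for every $\rho$, Theorem~1 of \cite{Kosoy_2017} follows at once, with a forecaster that does not depend on the metrics.

\begin{corollary}
For every sequence $\{\rho_n\}_{n \in \Nats}$ of metrizations of $\OO$, every $M \in \MC$ and every $\mu \in M$, the forecaster of Theorem~\ref{thm:main} satisfies
\begin{equation}
\lim_{n \to \infty} \DKR^{\rho_n}\bigl(F_n(x_{:n}), M_n(x_{:n})\bigr) = 0 \quad \text{for $\mu$-almost every } x.
\end{equation}
\end{corollary}

\begin{example}
Let $\Ob_n = \{0,1\}$, let $X$ be the closed set of sequences with $x_{2j+1} = x_{2j}$ for all $j$, and suppose $M := \PM(X)$ belongs to $\MC$, with $M_n(y) := M$. Applying Theorem~\ref{thm:main} to the point mass at any $x \in X$ gives $F_n(x_{:n})(X) \to 1$. Thus the forecaster becomes confident that the bits will be repeated \emph{forever}.
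\end{example}

For the proof, list $\MC$ as $M^1, M^2, \ldots$, with repetitions if it is finite. If it is empty, first add the model $\PMO$ with the constant upper bound $\PMO$.

\appendix

\section{Appendix: Agreement and Bets}
\label{sec:bets}

This section concerns a single moment in time. Fix $n \in \Nats$, a finite set $S$ of positive integers and $\epsilon \in (0,1]$.

\begin{definition}
The set $S$ \emph{$\epsilon$-agrees} at $y \in \Ob^n$ if the following set is non-empty:
\begin{equation}
A^{S,\epsilon}_n(y) := \PM(y\OO) \cap \bigcap_{k \in S} \bigl(M^k_n(y) + \epsilon B\bigr).
\end{equation}
\end{definition}

An element of $A^{S,\epsilon}_n(y)$ is a forecast consistent with $y$ and within total variation distance $\epsilon$ of $M^k_n(y)$ for every $k \in S$. Note that $S = \varnothing$ always $\epsilon$-agrees.

The space $\CO$ is separable, and by the Stone-Weierstrass theorem the functions depending on finitely many coordinates are dense in it. Fix a countable dense set $D \subseteq \CO$ consisting of such functions.

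\begin{definition}
\label{def:bet}
An \emph{$\epsilon$-bet against $S$} at $y \in \Ob^n$ is a tuple $h \in D^S$ such that
\begin{enumerate}[i.]
\item\label{con:small} $\N{h_k} < 1$ for all $k \in S$;
\item\label{con:fair} $\nu(h_k) < 0$ for all $k \in S$ and $\nu \in M^k_n(y)$;
\item\label{con:growth} $\sum_{k \in S} \ln(1 + h_k(x)) > \epsilon^2/16$ for all $x \in y\OO$.
\end{enumerate}
\end{definition}

Think of $1 + h_k(x)$ as the factor multiplying an account held against model $k$. Every model expects the account held against it to shrink, yet the product of the accounts grows whatever happens.

\begin{lemma}
\label{lmm:bet}
If $S$ does not $\epsilon$-agree at $y$, then there is an $\epsilon$-bet against $S$ at $y$.
\end{lemma}

\begin{proof}
It suffices to find $g \in \CO^S$ that satisfies condition~\ref{con:growth}, with $\N{g_k} \leq 1/4$ and $\nu(g_k) \leq 0$ for all $k \in S$ and $\nu \in M^k_n(y)$. Indeed, choose $h_k \in D$ with $\N{h_k - (g_k - \eta)} < \eta$. Then condition~\ref{con:fair} holds, and since $y\OO$ is compact, so do conditions \ref{con:small} and \ref{con:growth} when $\eta > 0$ is small.

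If $M^j_n(y)$ is empty for some $j \in S$, take $g_j := 1/4$ and $g_k := 0$ for $k \neq j$. This works because $\ln(5/4) > 1/16$.

Otherwise, the sets
\[
\prod_{k \in S} \bigl(M^k_n(y) + \epsilon B\bigr) \qquad \text{and} \qquad \{(\nu, \ldots, \nu) \mid \nu \in \PM(y\OO)\}
\]
are non-empty, compact and convex in $V^S$. By hypothesis they are disjoint. Hahn-Banach separation (Theorem~\ref{thm:separation}) gives $f \in \CO^S$ such that, with $a_k := \max\{\nu(f_k) \mid \nu \in M^k_n(y)\}$,
\begin{equation}
\label{eqn:separation}
\sum_{k \in S} \bigl(a_k + \epsilon \N{f_k}\bigr) < \min_{x \in y\OO} \sum_{k \in S} f_k(x).
\end{equation}
The inequality is strict, so $f \neq 0$ and we may rescale to get $\sum_k \N{f_k} = \epsilon/8$. Put $g_k := f_k - a_k$. Then $\nu(g_k) \leq 0$ for $\nu \in M^k_n(y)$, and $\sum_k \N{g_k} \leq \epsilon/4$ because $|a_k| \leq \N{f_k}$. Using (\ref{eqn:separation}) and the inequality $\ln(1+t) \geq t - t^2$ for $|t| \leq 1/4$, we obtain on $y\OO$
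\[
\sum_{k \in S} \ln(1+g_k) \geq \sum_{k \in S} g_k - \sum_{k \in S} g_k^2 > \frac{\epsilon^2}{8} - \frac{\epsilon^2}{16} = \frac{\epsilon^2}{16}. \qedhere
\]
\end{proof}

All the measurability we need comes from the compactness of continuous images of compact sets. The selection argument in part~\ref{itm:select} below is classical.

\begin{lemma}
\label{lmm:borel}
The following statements hold.
\begin{enumerate}[a.]
\item\label{itm:open} For each $h \in D^S$, the set of $y \in \Ob^n$ at which $h$ is an $\epsilon$-bet against $S$ is open.
\item\label{itm:select} The set of $y \in \Ob^n$ at which $S$ $\epsilon$-agrees is closed. On this set there is a Borel mapping $\alpha^{S,\epsilon}_n$ with $\alpha^{S,\epsilon}_n(y) \in A^{S,\epsilon}_n(y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Condition~\ref{con:small} of Definition~\ref{def:bet} does not involve $y$, so we may assume it. The other two conditions fail precisely on the projections to $\Ob^n$ of the finitely many compact sets
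\[
\{(y,\nu) \in \Gr M^k_n \mid \nu(h_k) \geq 0\} \quad (k \in S), \qquad \Bigl\{x \in \OO \Bigm| \sum_{k \in S} \ln(1+h_k(x)) \leq \frac{\epsilon^2}{16}\Bigr\}.
\]

(b) The pairs $(y,\nu)$ with $\nu \in \PM(y\OO)$ form a closed subset of the compact space $\Ob^n \times \PMO$, since the condition says that the marginal of $\nu$ on $\Ob^n$ is the point mass at $y$. For each $k$, the pairs with $\nu \in M^k_n(y) + \epsilon B$ form a continuous image of the compact set $(\Gr M^k_n) \times B$. Hence $\Gr A^{S,\epsilon}_n$ is compact, and so is its projection to $\Ob^n$.

If this graph is non-empty, it is the image of the Cantor set $K \subseteq [0,1]$ under a continuous mapping $t \mapsto (p(t), q(t))$ (Theorem~\ref{thm:cantor}). For $y \in p(K)$, let $\tau(y) := \min p^{-1}(y)$. Each set $\{y \mid \tau(y) \leq c\} = p(K \cap (-\infty,c])$ is compact, so $\tau$ is Borel. Take $\alpha^{S,\epsilon}_n := q \circ \tau$.
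\end{proof}

\section{Appendix: Elimination of Models}
\label{sec:elimination}

We now use the bets to prune the first $r$ models until the survivors agree, at little risk to any true model.

\begin{proposition}
\label{prp:elimination}
For every integer $r \geq 1$ there are Borel mappings $S^r_n : \Ob^n \to 2^{\{1,\ldots,r\}}$, $n \in \Nats$, with the following properties.
\begin{enumerate}[a.]
\item\label{itm:agree} For every $x \in \OO$, the set $S^r_n(x_{:n})$ $\frac{1}{r}$-agrees at $x_{:n}$ for all sufficiently large $n$.
\item\label{itm:survive} For every $k \leq r$ and $\mu \in M^k$,
\begin{equation}
\mu\{x \in \OO \mid k \notin S^r_n(x_{:n}) \text{ for some } n\} \leq 2^{-r}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an enumeration of $D^S$ for each $S \subseteq \{1,\ldots,r\}$. We keep accounts $W_1, \ldots, W_r$ and at most one pending bet. Initially all accounts equal $1$ and no bet is pending. At time $n = 0, 1, \ldots$, having observed $x_{:n}$, we perform three steps.
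\begin{enumerate}[1.]
\item If a bet $h$ is pending and is due at time $n$, settle it: multiply $W_k$ by $1 + h_k(x)$ for every index $k$ of $h$. The bet is then no longer pending.
\item Set $S^r_n(x_{:n}) := S := \{k \leq r \mid W_k < 2^r\}$.
\item If no bet is pending and $S$ does not $\frac{1}{r}$-agree at $x_{:n}$, place the first $h \in D^S$ that is a $\frac{1}{r}$-bet against $S$ at $x_{:n}$. One exists by Lemma~\ref{lmm:bet}. It is due at the least time $m > n$ such that all the $h_k$ depend only on the first $m$ observations.
\end{enumerate}
The set $S$, the pending bet and its due time have countably many possible values, and by Lemma~\ref{lmm:borel} the conditions in step~3 are Borel. By induction, these data and the accounts at time $n$ are Borel functions of $x_{:n}$.

(a) A bet involves only accounts below $2^r$ and multiplies them by factors in $(0,2)$. Hence $0 < W_k < 2^{r+1}$ at all times. The sum $\sum_{k \leq r} \ln W_k$ therefore starts at $0$ and stays below $r(r+1)$. Every bet is eventually settled, and by condition~\ref{con:growth} of Definition~\ref{def:bet}, each settlement raises this sum by more than $1/(16r^2)$. So, on every sequence $x$, at most $N := 16r^3(r+1)$ bets are placed. For all large $n$, no bet is pending and none is placed. By step~3, this means that $S^r_n(x_{:n})$ $\frac{1}{r}$-agrees at $x_{:n}$.

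(b) Fix $k \leq r$ and $\mu \in M^k$. If a bet $h$ involving $k$ is placed at time $n$, put $\Delta_n(x) := w\, h_k(x)$, where $w$ is the value of $W_k$ when the bet is placed. Otherwise put $\Delta_n(x) := 0$. The account does not change between the placing and the settling of a bet, so its final value is
\[
W_k^\infty = 1 + \sum_{n=0}^\infty \Delta_n, \qquad \text{where} \quad \sum_{n=0}^\infty |\Delta_n| \leq 2^r N.
\]
The history $x_{:n}$ determines whether such a bet is placed, and if so it determines $w$ and $h$. Thus $\E_\mu[\Delta_n \mid x_{:n}]$ is either $0$ or $w\, \mu_{x_{:n}}(h_k)$. Almost surely $\mu_{x_{:n}} \in M^k_n(x_{:n})$, so condition~\ref{con:fair} of Definition~\ref{def:bet} gives $\E_\mu[\Delta_n] \leq 0$. By dominated convergence, $\E_\mu[W^\infty_k] \leq 1$.

If $k \notin S^r_n(x_{:n})$ for some $n$, then $W_k$ has reached $2^r$ and never changes again, so $W^\infty_k \geq 2^r$. By Markov's inequality, this has probability at most $2^{-r}$.
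\end{proof}

\section{Appendix: Proof of Main Theorem}
\label{sec:main}

It remains to choose which level $r$ to follow at each time.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $y \in \Ob^n$, let $R_n(y)$ be the largest $r \in \{1,\ldots,n\}$ such that $S^r_n(y)$ $\frac{1}{r}$-agrees at $y$, and let $R_n(y) := 0$ if there is none. Define
\begin{equation}
F_n(y) := \begin{cases}
\alpha^{S,1/r}_n(y) & \text{if } r = R_n(y) \geq 1 \text{ and } S = S^r_n(y), \\
\alpha^{\varnothing,1}_n(y) & \text{if } R_n(y) = 0.
\end{cases}
\end{equation}
This pieces together finitely many Borel mappings on Borel sets, and $F_n(y) \in \PM(y\OO)$. Hence $F$ is a Borel forecaster.

Fix $k$ and $\mu \in M^k$. By Proposition~\ref{prp:elimination}\ref{itm:survive} and the Borel-Cantelli lemma, for $\mu$-almost every $x$ there is $r_0 \geq k$ such that
\[
k \in S^r_n(x_{:n}) \quad \text{for all } r \geq r_0 \text{ and all } n.
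\]
Fix such an $x$. By Proposition~\ref{prp:elimination}\ref{itm:agree}, for each $r$ we have $R_n(x_{:n}) \geq r$ for all large $n$. That is, $R_n(x_{:n}) \to \infty$. Whenever $R_n(x_{:n}) \geq r_0$, the set $S$ used to define $F_n(x_{:n})$ contains $k$. Therefore, for all large $n$,
\[
\DTV\bigl(F_n(x_{:n}), M^k_n(x_{:n})\bigr) \leq \frac{1}{R_n(x_{:n})},
\]
and the right-hand side tends to $0$.
\end{proof}

\section{Appendix: Two Textbook Theorems}
\label{sec:theorems}

The first is the Hahn-Banach separation theorem for the weak* topology; see Theorem~3.4(b) and Section~3.14 of \cite{Rudin_1991}. We applied it with $L = \CO^S$, whose dual is $V^S$.

\begin{theorem}
\label{thm:separation}
Let $L$ be a real Banach space, and let $P$ and $Q$ be disjoint, non-empty, convex, weak* compact subsets of its dual. Then there is $f \in L$ such that
\[
\max_{\sigma \in P} \sigma(f) < \min_{\sigma \in Q} \sigma(f).
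\]
\end{theorem}

The second is Theorem~4.18 of \cite{Kechris_1995}.

\begin{theorem}[Alexandroff and Hausdorff]
\label{thm:cantor}
Every non-empty compact metrizable space is a continuous image of the Cantor set.
\end{theorem}

\begin{thebibliography}{99}

\bibitem{Kosoy_2017}
V.~Kosoy. Forecasting using incomplete models. arXiv:1705.04630, 2017.

\bibitem{Blackwell_1962}
D.~Blackwell and L.~Dubins. Merging of opinions with increasing information. \emph{Annals of Mathematical Statistics}, 33(3):882--886, 1962.

\bibitem{Garrabrant_2016}
S.~Garrabrant, T.~Benson-Tilsen, A.~Critch, N.~Soares and J.~Taylor. Logical induction. arXiv:1609.03543, 2016.

\bibitem{Appel_2025}
A.~Appel and V.~Kosoy. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.

\bibitem{Kusum_2026}
D.~Kusum. Solomonoff induction with reflective oracles. arXiv:2611.14454, 2026.

\bibitem{Samet_1998}
D.~Samet. Common priors and separation of convex sets. \emph{Games and Economic Behavior}, 24:172--174, 1998.

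\bibitem{Billot_2000}
A.~Billot, A.~Chateauneuf, I.~Gilboa and J.-M.~Tallon. Sharing beliefs: between agreeing and disagreeing. \emph{Econometrica}, 68(3):685--694, 2000.

\bibitem{Hellman_2013}
Z.~Hellman. Almost common priors. \emph{International Journal of Game Theory}, 42(2):399--410, 2013.

\bibitem{Ville_1939}
J.~Ville. \emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem{GST_2016}
S.~Garrabrant, N.~Soares and J.~Taylor. Asymptotic convergence in online learning with unbounded delays. arXiv:1604.05280, 2016.

\bibitem{Rudin_1991}
W.~Rudin. \emph{Functional Analysis}. McGraw-Hill, second edition, 1991.

\bibitem{Kechris_1995}
A.~S.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\end{thebibliography}

\end{document}
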